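# Normality Manufactured by Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can outlier removal create normality that is not in the data? We study least trimmed squares with a fixed number $k$ of regressors when $h$ out of $n$ observations are retained, where $h\to\infty$ and $h/n\to0$. The errors are i.i.d. with an arbitrary Hölder continuous density. The regressors are non-random, include an intercept and satisfy a small ball condition.

First, we find a sharp threshold. If $\limsup h\log h/(k\log n)<1$, then the total variation distance between the retained standardized residuals and those of a Gaussian regression tends to zero. If the lower limit of this ratio exceeds one, the distance tends to one. Second, on both sides of the threshold the empirical distribution of these residuals is asymptotically truncated normal, with an explicit cut-off that does not depend on the error density.

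Consequently, below the threshold the cumulant test with the least squares constants 3, 6, 24 is asymptotically chi-square for every such density. The test corrected for truncation rejects with probability tending to one whenever $h=n^{o(1)}$, even for normal errors.

## 1 Introduction

Normality is often tested on the observations that survive an outlier removal step. Berenguer-Rico and Nielsen [2, 3] showed that the cumulant test of [7] must then be renormalized. If the errors are normal and the least trimmed squares (LTS) estimator of [12] retains a fixed proportion of the sample, the retained residuals follow a truncated normal law, and the constants 3, 6, 24 are wrong. In the model of [1] the retained errors are instead untruncated normal, and a normality statistic helps to choose the number $h$ of retained observations. In both cases the normal shape of the residuals is inherited from the errors.

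We ask whether the selection itself can produce this shape. As $h/n$ decreases, the cut-off in [2] shrinks to zero and the truncated normal law becomes uniform. One might therefore expect heavy trimming to give uniform residuals. This is correct when $h/n\to0$ and $h/\log n\to\infty$, but for smaller $h$ the movement reverses. Under the assumptions of §2, and whatever the error density, the residuals are asymptotically truncated normal with the cut-off $c$ that solves

$$c^2-3\varsigma_c^2=\frac{2k\log n}{h},\tag{1.1}$$

where $\varsigma_c^2$ is the consistency factor of [2]. This cut-off grows as $h$ falls. Once $h\log h$ is below $k\log n$ by a constant factor, the whole residual vector is indistinguishable from that of a Gaussian regression.

The reason is geometric. LTS selects observations in a thin slab, across which the error density is almost constant. Its criterion depends only on the length of the residual vector, so the direction of that vector is nearly uniform, as it is for normal errors. The obstruction is that a retained residual cannot exceed a deleted one. The threshold marks the point where this constraint ceases to bind.

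Three lines of earlier work are related. The asymptotic theory for LTS in [2, 3, 8, 14, 15] retains a non-vanishing proportion of the sample. Geometric probability gives limit laws for the closest or most nearly collinear subset of a fixed size [11, 13]. Functional limit laws for local empirical processes [4, 10] describe the shapes that occur in small windows. Closest to (1.1) is the Erdős–Rényi type law of Deheuvels and Mason [4]. For the location model with $h$ of order $\log n$, it supplies the variational problem that underlies our limit. That exponential scale is too coarse for a total variation result, and we know of no earlier result of that kind for LTS. The link between spheres and normality is classical, see [5].

The main results are stated in §2 and applied to normality tests in §3. The appendices contain the proofs.

## 2 The Retained Residuals

### 2.1 Model and Notation

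Consider the regression $y_i=x_i'\beta+\varepsilon_i$ for $i=1,\dots,n$. The regressors $x_i\in\mathbb R^k$ include an intercept and may depend on $n$, while $k$ is fixed. For an index set $T$ let

$$Q(T)=\min_b\textstyle\sum_{i\in T}(y_i-x_i'b)^2 .$$

The LTS set $\hat S$ minimizes $Q$ over sets of size $h>k$, with ties broken by a fixed ordering of the sets. Let $\hat\beta$ be the least squares estimator on $\hat S$, of minimal norm if it is not unique. Define

$$\hat\varepsilon_i=y_i-x_i'\hat\beta,\qquad \hat s^2=Q(\hat S)/h,\qquad \hat u=(\hat\varepsilon_i/\hat s)_{i\in\hat S}.$$

The empirical distribution function and the moments of $\hat u$ are

$$\hat{\mathsf F}_n(u)=h^{-1}\textstyle\sum_{i\in\hat S}1_{(\hat u_i\le u)},\qquad \hat\mu_p=h^{-1}\sum_{i\in\hat S}\hat u_i^p .$$

As a benchmark, let $\xi_1,\dots,\xi_n$ be independent standard normal variables that are independent of the data. Regress $\xi_i$ on $x_i$ over $i\in\hat S$ and let $u^*$ be the residual vector, scaled to have mean square one. Let $d_n$ be the total variation distance between the laws of $(\hat S,\hat u)$ and $(\hat S,u^*)$.

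Let $\varphi$ be the standard normal density. As in [2], write $\tau_p^c=\int_{-c}^cu^p\varphi(u)du$ and $\varsigma_c^2=\tau_2^c/\tau_0^c$. Let $\Phi_c$ be the standard normal law truncated to $[-c,c]$ and then rescaled to unit variance, and let $\mu_p(c)$ be its moments. The limits $\Phi_0$ and $\Phi_\infty$ are uniform and normal, respectively. The left side of (1.1) increases strictly from $0$ to $\infty$, see §A.1, so (1.1) has a unique solution $c_n$.

**Assumption 2.1.** *There exist $C>0$ and $0<\alpha\le1$ so that*

*(i) errors: the $\varepsilon_i$ are i.i.d. with a density satisfying $|\mathsf f(u)-\mathsf f(v)|\le C|u-v|^\alpha$;*

*(ii) regressors: the $x_i$ are non-random, $\Sigma_n=n^{-1}\sum_{i=1}^nx_ix_i'$ is invertible and, for all $a>0$,*

$$D_n(a)=\sup_{|b|=1}n^{-1}\textstyle\sum_{i=1}^n1_{(|b'\Sigma_n^{-1/2}x_i|\le a)}\le C(a^\alpha+n^{-\alpha});$$

*(iii) coverage: $h\to\infty$ and $h/n\to0$.*

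### 2.2 Asymptotic results

The first theorem concerns the joint law of all retained residuals.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(a) If $\limsup_{n\to\infty}h\log h/(k\log n)<1$, then $d_n\to0$.*

*(b) If $\liminf_{n\to\infty}h\log h/(k\log n)>1$, then $d_n\to1$.*

The second theorem gives their shape on both sides of the threshold.

**Theorem 2.2.** *Let Assumption 2.1 hold and fix $p\in\mathbb N$.*

*(a) Then $\sup_u|\hat{\mathsf F}_n(u)-\Phi_{c_n}(u)|=\mathrm{o_P}(1)$ and $\hat\mu_p-\mu_p(c_n)=\mathrm{o_P}(1)$.*

*(b) Suppose also that $\log h=\mathrm o(\log n)$ and $\liminf h\log h/\log n>0$. With $t_n=(h^{-1}\log h)^{1/2}$,*

$$\sup_u|\hat{\mathsf F}_n(u)-\Phi_{c_n}(u)|=\mathrm{O_P}(t_n),\qquad \hat\mu_p-\mu_p(c_n)=\mathrm{O_P}\{t_n(\log h)^{p/2}\}.$$

*The factor $(\log h)^{p/2}$ can be dropped if in addition $h/\log n\to\infty$.*

**Remark 1.** Assumption 2.1(i) requires no moments, symmetry or unimodality. It covers the normal, Cauchy, Laplace and log-normal densities and their finite mixtures.

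**Remark 2.** The function $D_n$ is used in [9] to study boundedness of M-estimators. Assumption 2.1(ii) holds for the location model and for polynomial trends, but it excludes dummy variables. If the regressors are random and independent of the errors, and (ii) holds with $C=\mathrm{O_P}(1)$, the results apply conditionally. This covers i.i.d. regressors with bounded density and finite variance, since slabs form a Vapnik–Chervonenkis class.

**Remark 3.** The proof of Theorem 2.1(a) shows more. Replace the retained responses by $x_i'\hat\beta+\hat su_i^*$ and keep the deleted ones. The law of the entire sample then changes by $\mathrm o(1)$ in total variation.

**Remark 4.** Table 1 lists solutions of (1.1) together with the kurtosis

$$\mu_4(c)=3-(1-\varsigma_c^2)(c^2-3\varsigma_c^2)/\varsigma_c^4 .\tag{2.1}$$

This formula follows from $\tau_2^c=\tau_0^c-2c\varphi(c)$ and $\tau_4^c=3\tau_2^c-2c^3\varphi(c)$. The entries are limits, and we make no claim about their accuracy in small samples.

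Table 1: Limiting shape of the retained residuals.

| $\lim h/(k\log n)$ | $\infty$ | 15.8 | 3.36 | 1.19 | 0.569 | 0.329 | 0 |
|---|---|---|---|---|---|---|---|
| cut-off $c$ | 0 | 1 | 1.5 | 2 | 2.5 | 3 | $\infty$ |
| kurtosis $\mu_4(c)$ | 1.80 | 1.94 | 2.12 | 2.37 | 2.62 | 2.83 | 3 |

## 3 Testing for Normality after Heavy Trimming

### 3.1 Tests that ignore the selection

Take any test based on standardized residuals that has level $a$ in a Gaussian regression with the given regressors, and apply it to the retained observations. In the range of Theorem 2.1(a) it rejects with probability at most $a+\mathrm o(1)$, whatever the error density. Passing such a test is then no evidence that the sample contains a normal sub-population. For the cumulant statistic

$$J_n=h\hat\mu_3^2/6+h(\hat\mu_4-3)^2/24$$

we get the following result.

**Corollary 3.1.** *Let Assumption 2.1 hold. If $\limsup h\log h/(k\log n)<1$, then $J_n$ is asymptotically $\chi_2^2$. If $\liminf h\log h/(k\log n)>2$, then $J_n\to\infty$ in probability.*

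The corollary does not determine the limit of $J_n$ when the ratio is between 1 and 2.

### 3.2 The test corrected for truncation

Let the nominal cut-off $c$ solve $\tau_0^c=h/n$. The LTS kurtosis statistic in [2, §4.3] can be written as

$$\hat T_{4,c}^{LTS}=h^{1/2}\{\hat\mu_4-\mu_4(c)\}/\omega_c,\qquad \omega_c^2=\tau_0^c\lambda_{24,c}^{LTS}/\varsigma_c^8,\tag{3.1}$$

where $\lambda_{24,c}^{LTS}$ replaces the constant 24. This normalization is designed for normal errors and fixed $h/n$.

**Corollary 3.2.** *Let Assumption 2.1 hold and $\log h=\mathrm o(\log n)$. Then $\hat T_{4,c}^{LTS}\to+\infty$ in probability. In particular, this holds for normal errors.*

Thus, below the threshold the two tests exchange roles. The uncorrected test has the nominal size, and the corrected test has size tending to one.

## A The Empirical Distribution of the Residuals

By equivariance we assume throughout that $\beta=0$ and $\Sigma_n=I_k$, so that $n^{-1}\sum_i|x_i|^2=k$. A Hölder continuous density attains its maximum. Shifting the intercept and rescaling, we may therefore assume $\mathsf f(0)=\max\mathsf f=1$.

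We write whp for "with probability tending to one", and $C$ for constants that may change from line to line. Inequalities are understood for large $n$. Exchanging a retained and a deleted observation shows that

$$|\hat\varepsilon_j|\ge\max_{i\in\hat S}|\hat\varepsilon_i|\qquad\text{for all }j\notin\hat S.\tag{A.1}$$

### A.1 The truncated normal family

For $\theta=c^2/2>0$ let

$$\psi(u)=\theta(1-u^2)_+,\qquad Z=\textstyle\int_{-1}^1e^{\psi(u)}du .$$

Let $U$ have density $p_\theta=e^\psi/Z$ on $[-1,1]$ and put $v=\mathsf EU^2$. Then $U/\sqrt v$ has law $\Phi_c$. Moreover, $2\theta v=\varsigma_c^2$ and $2/Z=2c\varphi(c)/\tau_0^c=1-\varsigma_c^2$, so that

$$I(\theta):=\theta(1-v)-1+2/Z=(c^2-3\varsigma_c^2)/2 .$$

Differentiation gives $I'(\theta)=(1-v)\varsigma_c^2+\theta\,\mathsf{Var}(U^2)$. Here $v\le1/3$, and $\varsigma_c^2$ is of exact order $\vartheta=\min(\theta,1)$. Hence

$$I'(\theta)\ge\vartheta/C,\qquad \theta-3/2\le I(\theta)\le\theta,\qquad I(\theta)\sim4\theta^2/15\ \text{ as }\theta\to0.\tag{A.2}$$

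Finally, let $\lambda=h/Z$ and $w=\lambda/n$. Then $he^{-\theta}/2\le\lambda\le h/2$ and

$$\theta h(1-v)=hI(\theta)+\lambda\textstyle\int(e^\psi-1).\tag{A.3}$$

### A.2 Existence of a tight subset

The first lemma is proved by the second moment method.

**Lemma A.1.** *Let Assumption 2.1 hold and $\log h=\mathrm o(\log n)$. There is a constant $C_0>0$ so that, if $\theta$ solves*

$$hI(\theta)+C_0(\theta+\log h)=k\log n,\tag{A.4}$$

*then $Q(\hat S)\le hvw^2$ whp.*

**Proof of Lemma A.1:** By (A.2), $\theta\le3/2+k\log n/h=\mathrm o(\log n)$.

1. *A grid of hyperplanes.* Let $G=\{i:|x_i|\le h\}$, so that $|G|\ge n(1-k/h^2)$. Let $\rho=h^{-2-2/\alpha}$. For $i\in G$, $|b|\le\rho$ and $|u|\le1$ we have
$$1-h^{-2}\le\mathsf f(x_i'b+wu)\le1 .$$
Put $\gamma=h^{-3}e^{-\theta}=n^{-\mathrm o(1)}$ and $d=2w(2C/\gamma)^{1/\alpha}$, with $C$ from Assumption 2.1. Then $D_n(2w/d)\le\gamma$. Let $\mathcal B$ be a maximal $d$-separated subset of the ball $|b|\le\rho$. It has at least $(\rho/d)^k$ points, so
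$$\log|\mathcal B|\ge k\log n-C_1(\theta+\log h)$$
for a constant $C_1$ that does not depend on $C_0$.

2. *Volumes.* Let $B_l=\{u\in[-1,1]^l:|u|^2\le hv\}$. Integrating $e^{\theta(hv-|u|^2)}$ over the cube gives
$$|B_l|\le e^{\theta hv}(Ze^{-\theta})^l .$$
Let $W=\sum_{i=1}^h(U_i^2-v)$ for independent copies $U_i$ of $U$. Then
$$|B_h|=e^{\theta hv}(Ze^{-\theta})^h\,\mathsf E\{e^{\theta W}1_{(W\le0)}\}.$$
Let $\sigma$ be the standard deviation of $U^2$, so that $\theta\sigma\le\sqrt3/2$. The standardized third absolute moment of $U^2$ is bounded in $\theta$, since it is continuous and has finite limits at $0$ and $\infty$. The Berry–Esseen theorem therefore gives $\mathsf P(-C\sigma\le W\le0)\ge h^{-1/2}$ for a large $C$. Thus
$$|B_h|\ge C^{-1}h^{-1/2}e^{\theta hv}(Ze^{-\theta})^h .$$

3. *First moment.* Let $\mathcal A_b$ be the event that the set $\{i:|y_i-x_i'b|\le w\}$ has exactly $h$ elements, is contained in $G$, and has residual vector in $wB_h$. There are $\{1+\mathrm o(1)\}n^h/h!$ candidate sets. For each of them, the other observations avoid the slab with probability $e^{-2\lambda+\mathrm o(1)}$, by item 1 and $nw^2\to0$. Hence, uniformly in $b\in\mathcal B$,
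$$\mathsf P(\mathcal A_b)=\{1+\mathrm o(1)\}p_0,\qquad p_0=e^{-2\lambda}\lambda^h|B_h|/h! .$$
Item 2 and Stirling's formula give $\log p_0\ge-hI(\theta)-\log h-C$. Choosing $C_0=C_1+2$ ensures that $|\mathcal B|p_0\to\infty$.

4. *Second moment.* Let $b\ne\tilde b$ belong to $\mathcal B$. The two slabs overlap only for indices in $H=\{i:|x_i'(b-\tilde b)|\le2w\}$, and $|H|\le\gamma n$. Given the two selected sets, all other observations avoid both slabs with probability at most $e^{-4\lambda+\mathrm o(1)}$. The pairs of sets that share $j$ indices, necessarily in $H$, contribute at most
$$\frac{(\gamma n)^j}{j!}\Big\{\frac{n^{h-j}}{(h-j)!}\Big\}^2w^{2h-j}|B_h||B_{h-j}|e^{-4\lambda+\mathrm o(1)}$$
to $\mathsf P(\mathcal A_b\cap\mathcal A_{\tilde b})$. For $j=0$ this is $\{1+\mathrm o(1)\}p_0^2$. For $j\ge1$, item 2 and $\lambda Z=h$ bound it by
$$Cp_0^2h^{1/2}(\gamma he^\theta)^j=Cp_0^2h^{1/2-2j}.$$
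Thus $\mathsf P(\mathcal A_b\cap\mathcal A_{\tilde b})\le\{1+\mathrm o(1)\}p_0^2$. By Chebyshev's inequality some $\mathcal A_b$ occurs whp, and then $Q(\hat S)\le hvw^2$. □

### A.3 An inequality for marked sums

In the next lemma, $w$ is any non-random number in $(0,h/n]$. We write $\lambda=nw$ and $e_i=\hat\varepsilon_i/w$.

**Lemma A.2.** *Let Assumption 2.1 hold and fix $A>0$. Let $\mathcal M$ be a non-random family of at most $h^A$ marks. Suppose each $m\in\mathcal M$ vanishes outside $[-3,3]$, that $|m|\le A\log h$, that $e^m$ has total variation at most $h^A$, and that $\int(e^m-1)\ge0$. Then the following holds whp, with $C$ not depending on $\mathcal M$. If $Q(\hat S)\le hw^2$, then every $m\in\mathcal M$ with $m(e_j)\ge0$ for all $j\notin\hat S$ satisfies*

$$\textstyle\sum_{i\in\hat S}m(e_i)\le\Lambda(m)+k\log n+C\log h,$$

*where $\Lambda(m)=\lambda\int(e^m-1)+C\lambda w^\alpha\int|e^m-1|$.*

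**Proof of Lemma A.2:**

1. *Discretization.* For an index set $K$ with linearly independent regressors, let $I_K$ consist of those $i$ for which $x_i=\sum_{l\in K}a_{il}x_l$ with all $|a_{il}|\le1$. Choose $K\subset\hat S$ as a basis for the span of the retained regressors with maximal volume, that is, an Auerbach basis. Cramer's rule gives $\hat S\subset I_K$. For $i\in I_K$ and $z\in\mathbb R^K$ define
$$e_i(K,z)=\textstyle(y_i-\sum_{l\in K}a_{il}y_l)/w+\sum_{l\in K}a_{il}z_l .$$
This equals $e_i$ when $z=(e_l)_{l\in K}$. Since $|e_l|\le h^{1/2}$, we can round $(e_l)_{l\in K}$ to a point $z$ in a grid of mesh $h^{-A-1}$ with $h^{\mathrm O(1)}$ points. Let $m^+(u)$ be the supremum of $m$ within distance $kh^{-A-1}$ of $u$. The sign condition on $m(e_j)$ gives
$$\textstyle\sum_{i\in\hat S}m(e_i)\le\sum_{i\in I_K}m(e_i)\le kA\log h+\sum_{i\in I_K\setminus K}m^+\{e_i(K,z)\}.$$

2. *Exponential bound.* Fix $K,z,m$ and condition on $(y_l)_{l\in K}$. The terms in the last sum are then independent, and $e_i(K,z)$ has density $w\mathsf f(\nu_i+wu)$ for some $\nu_i$. The variation bound gives $\int(e^{m^+}-e^m)\le2k/h$. Since $\mathsf f\le1$ is Hölder continuous and $\int(e^m-1)\ge0$, we get
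$$\mathsf E\big[e^{m^+\{e_i(K,z)\}}-1\big]\le\Lambda(m)/n+2kw/h .$$
The exponential of the sum therefore has mean at most $e^{\Lambda(m)+2k}$. There are at most $n^kh^{\mathrm O(1)}$ triples $(K,z,m)$. Apply the Markov and Boole inequalities. □

### A.4 The shape of the residuals

For $B\subset\mathbb R$ write $N(B)=\#\{i\in\hat S:e_i\in B\}$, and let $R=\max_{i\in\hat S}|e_i|$.

**Lemma A.3.** *Theorem 2.2(b) holds. If, in addition to its conditions, $\liminf h\log h/(k\log n)>1$, then $\max_i\hat u_i^2\le(2-\epsilon)\log h$ whp for some $\epsilon>0$.*

**Proof of Lemma A.3:** Take $\theta$ from (A.4), take $\lambda,w$ from §A.1, and write $t=t_n$. Then $\theta=\mathrm O(\log h)$, so that $hI(\theta)=k\log n-\mathrm O(\log h)$. By (A.2), $\theta\ge C^{-1}(\log n/h)^{1/2}$, whence $t=\mathrm o(\vartheta)$. All statements below hold whp.

1. *The basic inequality.* By Lemma A.1, $\Delta=hv-\sum_{i\in\hat S}e_i^2\ge0$. Moreover,
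$$\textstyle\sum_{i\in\hat S}\psi(e_i)=\theta h(1-v)+\theta\Delta+\theta\sum_{i\in\hat S}(e_i^2-1)_+ .$$
Apply Lemma A.2 to $m=\psi+g$, where $g$ ranges over the $\mathrm O(h^2)$ step functions used below. These are bounded by one and have at most four jumps. The second term of $\Lambda(m)$ is $\mathrm O(hw^\alpha)=\mathrm o(1)$. Subtracting (A.3) gives
$$\theta\Delta+\theta\sum_{i\in\hat S}(e_i^2-1)_++\sum_{i\in\hat S}g(e_i)\le\lambda\int e^\psi(e^g-1)+C\log h .\tag{A.5}$$
This is valid if $\int(\psi+g)\ge0$ and $(\psi+g)(e_j)\ge0$ for all $j\notin\hat S$. Both conditions hold when $g\ge0$.

2. *Scale.* The choice $g=0$ gives
$$\textstyle\theta\Delta\le C\log h,\qquad\theta\sum_{i\in\hat S}(e_i^2-1)_+\le C\log h.\tag{A.6}$$
Since $2\theta v=\varsigma_c^2$ is of exact order $\vartheta$, it follows that
$$\hat s^2/(vw^2)=1-\Delta/(hv)=1+\mathrm O(t^2/\vartheta)=1+\mathrm o(t).$$

3. *Large residuals when $\theta\le1$.* Fix $L\ge1$ and suppose $R>1+Lt$. Take $g=-t1_{(|u|\le1+Lt)}$. Then $\int(\psi+g)\ge0$ because $t=\mathrm o(\theta)$, and $\psi+g$ vanishes at the deleted residuals by (A.1). Inequality (A.5) gives
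$$-th\le(e^{-t}-1)(h+2\lambda Lt)+C\log h\le-th+t^2h/2-\lambda Lt^2+C\log h .$$
Here $\lambda\ge h/(2e)$ and $t^2h=\log h$, so this is impossible for a large $L$. For that $L$ we have $R\le1+Lt$, and so $\max_i|\hat u_i|=\mathrm O(1)$.

4. *Large residuals when $\theta>1$.* By (A.6), at most $Cth$ retained residuals satisfy $|e_i|>1+Lt$. Also by (A.6), $\max_i\hat u_i^2\le C\theta R^2=\mathrm O(\log h)$.

5. *Distribution function.* Take $g=t1_B$ for intervals $B\subset[-3,3]$ with endpoints in $h^{-1}\mathbb Z$. Dividing (A.5) by $t$ gives
$$N(B)\le\lambda\textstyle\int_Be^\psi+Cth .$$
Each grid cell contributes at most $e^\theta/Z=\mathrm O(\log h)$ to the first term on the right. The bound therefore extends to all intervals in $[-3,3]$. In particular, at most $Cth$ retained residuals satisfy $1<|e_i|\le1+Lt$. With items 3 and 4 we get
$$N(B)/h\le\mathsf P(U\in B)+Ct\qquad\text{for all intervals }B\subset\mathbb R .$$
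Apply this to half-lines and their complements. The distribution functions of the retained $e_i$ and of $U$ then differ by $\mathrm O(t)$.

6. *Standardization.* Let $\theta_n=c_n^2/2$, so that $hI(\theta_n)=k\log n$. By (A.2), $0\le\theta_n-\theta\le Ct^2/\vartheta=\mathrm o(t)$. Hence $p_{\theta_n}/p_\theta=1+\mathrm o(t)$ uniformly, and the corresponding values of $v$ agree up to the same factor. A symmetric unimodal density satisfies $|u|p(u)\le1/2$. Rescaling by $1+\mathrm o(t)$ therefore changes its distribution function by $\mathrm o(t)$. Items 2 and 5 now give $\sup_u|\hat{\mathsf F}_n(u)-\Phi_{c_n}(u)|=\mathrm O(t)$.

   Both laws are supported on $[-M,M]$, where $M^2=\mathrm O(\log h)$. If $h/\log n\to\infty$, then $\theta\to0$ and $M=\mathrm O(1)$. Integration by parts bounds the difference between the $p$th moments by $CM^pt$.

7. *The maximum.* By item 3 we need only consider $\theta>1$. The additional condition gives $\theta\le(1-\epsilon)\log h$ for some $\epsilon>0$, so that $\lambda\ge h^\epsilon/2$. Fix $0<\delta<1$, suppose $R>1+\delta$, and take $g=-\delta1_{(1+\delta/2<|u|\le1+\delta)}$. The conditions for (A.5) hold, again by (A.1).

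   The left side of (A.5) is non-negative, since $\theta(u^2-1)\ge\delta$ on the support of $g$. The right side is $-\lambda\delta(1-e^{-\delta})+C\log h$, which is negative. Thus $R\le1+\delta$. Since $1/v=c^2/\varsigma_c^2\le2\theta+C$, item 2 gives $\max_i\hat u_i^2\le(2-\epsilon)\log h$ when $\delta$ is small. □

**Lemma A.4.** *Let Assumption 2.1 hold and $h/\log n\to\infty$. Then $\max_i|\hat u_i|\le4$ whp, and $\hat{\mathsf F}_n$ and its moments converge in probability to those of $\Phi_0$.*

**Proof of Lemma A.4:** Take $w=h/(2n)$ and $\lambda=h/2$. For $\delta>0$, Chebyshev's inequality shows that $(1+\delta)h+\mathrm{o_P}(h)$ observations satisfy $|y_i|\le(1+\delta)w$. Their sum of squares is $w^2\{(1+\delta)^3h/3+\mathrm{o_P}(h)\}$. As $\delta$ is arbitrary, $\sum_{i\in\hat S}e_i^2\le h/3+\mathrm{o_P}(h)$.

Apply Lemma A.2 to $m=\delta1_B$ for a fixed interval $B\subset[-3,3]$ and let $\delta$ be small. This gives $N(B)/h\le|B|/2+\mathrm{o_P}(1)$. The uniform law on $[-1,1]$ is the only probability measure with second moment at most $1/3$ and density at most $1/2$ on $(-3,3)$. Hence $N/h$ converges weakly to it, in probability.

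Next take $m=\{1_{(|u|\le1)}-1_{(1<|u|\le2)}\}/2$. If $R>2$, then (A.1) and Lemma A.2 give
$$h/2\le\{2\cosh(1/2)-2\}h+\mathrm{o_P}(h).$$
The constant in braces is less than $0.26$, so $R\le2$ whp. All moments therefore converge, and $\hat s^2/w^2\to1/3$. □

## B Proof of the main results

In §B.1–B.3 we assume that $h\log h\le(1-\epsilon)k\log n$ for some $\epsilon>0$. We redraw the direction of the retained residual vector and show that LTS selects the same set again.

### B.1 Counting tight subsets

We now have $h=\mathrm o(\log n)$, so that $C^h=n^{\mathrm o(1)}$ for every constant $C$. The solution of (A.4) satisfies $h\theta\sim k\log n$. Define
$$q=e^{-\theta},\qquad s=hq/n,\qquad r=h^{1/2}s .$$
Then
$$q^h=n^{-k+\mathrm o(1)},\qquad q\le h^{-1-\epsilon},\qquad r=n^{-1+\mathrm o(1)}.\tag{B.1}$$
Since $\sqrt v\,w=(h/n)\varsigma_c\varphi(c)/\tau_0^c\le s$, Lemma A.1 shows that $Q(\hat S)\le r^2$ whp.

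Let $V_j\le(2\pi er^2/j)^{j/2}$ be the volume of the $j$-dimensional ball of radius $r$. Uniformly in $h/2\le m\le h$,
$$\textstyle\binom nmV_{m-k}\le C^hq^ms^{-k}=n^{k(1-m/h)+\mathrm o(1)}.\tag{B.2}$$

Let $|T|=m$ and let $K\subset T$ index a basis for the span of the regressors in $T$. Write $X_{T\setminus K}=AX_K$ and $z=y_{T\setminus K}-Ay_K$. Then $Q(T)=z'(I+AA')^{-1}z$. Given $y_K$, the event $Q(T)\le r^2$ therefore confines $y_{T\setminus K}$ to an ellipsoid of volume
$$V_{m-|K|}\det(I+A'A)^{1/2}\le V_{m-k}(1+\|A\|^2)^{k/2}.\tag{B.3}$$
Here $\|\cdot\|$ is the Frobenius norm, and we used $V_{j+1}\le2rV_j\le V_j$. For a basis of maximal volume, $\|A\|^2\le kh$. Since $\mathsf f\le1$, any non-random family $\mathcal T$ that contains a proportion $\varrho$ of all sets of size $m$ satisfies
$$\mathsf E\,\#\{T\in\mathcal T:Q(T)\le r^2\}\le\varrho\,n^{k(1-m/h)+\mathrm o(1)}.\tag{B.4}$$

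Fix the constants $\kappa=\alpha/(4k+8)$ and $\eta=\alpha\kappa/(2k)$. Choose $\delta>0$ so that $(1+\epsilon)(1-\delta)>1$, and put $a=q^\delta=n^{-\mathrm o(1)}$.

Call $T$ *regular* if, for each $i\in T$, we have $|x_i|\le n^\kappa$ and $x_i$ has distance at least $n^{-\kappa}$ from the span of any $k-1$ other regressors in $T$. Among the sets of size $m\le h$, the proportion that is not regular is at most
$$hkn^{-2\kappa}+2h^kD_n(n^{-\kappa})\le n^{-\alpha\kappa+\mathrm o(1)}.$$
If $T$ is regular, then every $K\subset T$ of size $k$ has $\|X_K^{-1}\|\le k^{1/2}n^\kappa$. For *every* such $K$, the volume (B.3) is then at most $n^{2k\kappa+\mathrm o(1)}V_{m-k}$.

### B.2 Properties of the selected set

Let $\hat\beta_O$ be the least squares estimator on a set $O$. Define $y_i^*=x_i'\hat\beta+\hat su_i^*$ for $i\in\hat S$ and $y_i^*=y_i$ otherwise. Let $Q^*$ be the criterion computed from $y^*$.

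**Lemma B.1.** *The following hold whp.*

*(a) $Q(\hat S)\le r^2$, and every $T$ with $(1-\eta)h\le|T|\le h$ and $Q(T)\le r^2$ is regular.*

*(b) $\mathsf f(y_l)\ge n^{-\alpha/2}$ for all $l\in\hat S$.*

*(c) If $O\cap\hat S=\emptyset$, $(1-\eta)h\le|O|\le h$ and $Q(O)\le r^2$, then $|y_l-x_l'\hat\beta_O|>n^{3\kappa}r$ for all $l\in\hat S$.*

*(d) $\sum_{i\in J}(x_i'b)^2\ge\eta ha^2|b|^2/2$ for all $b$ and all $J\subset\hat S$ with $|J|\ge\eta h$.*

*(e) $|\hat\varepsilon_j|>s\ell_j$ for all $j\notin\hat S$, where $\ell_j=4(\log h)^{1/2}+3|x_j|/(a\eta^{1/2})$.*

*(f) $Q^*(\hat S)-Q^*(J)\le16(h-|J|)s^2\log h$ for all $J\subset\hat S$ with $|J|\ge\eta h$.*

**Proof of Lemma B.1:** (a) The first claim was shown above. By (B.4), the expected number of sets that violate the second is at most $n^{k\eta-\alpha\kappa+\mathrm o(1)}\to0$.

(b) Take a regular set $S$ of size $h$ and $l\in S$. Apply (B.3) with $l\notin K$. Where $\mathsf f(y_l)<n^{-\alpha/2}$, the density of $y_{S\setminus K}$ is at most $n^{-\alpha/2}$. By (B.2), the expected number of pairs $(S,l)$ with $Q(S)\le r^2$ and $\mathsf f(y_l)<n^{-\alpha/2}$ is at most $n^{2k\kappa-\alpha/2+\mathrm o(1)}\to0$. Now use (a).

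(c) By (B.4), the expected number of sets $O$ of the stated size with $Q(O)\le r^2$ is at most $n^{k\eta+\mathrm o(1)}$. Condition on $y_O$. Take a regular set $S$ of size $h$ that is disjoint from $O$, take $l\in S$, and apply (B.3) with $l\in K$. The probability that both $Q(S)\le r^2$ and $|y_l-x_l'\hat\beta_O|\le n^{3\kappa}r$ is at most
$$2n^{3\kappa}r\cdot n^{2k\kappa+\mathrm o(1)}V_{h-k}.$$
By (B.1) and (B.2), the expected number of such triples $(O,S,l)$ is at most $n^{k\eta+(2k+3)\kappa-1+\mathrm o(1)}\to0$. Now use (a).

(d) If the claim fails, then there is a unit vector $b$ with $|x_i'b|\le a$ for at least $\eta h/2$ retained indices. Approximate $b$ by a point $b_0$ in an $a^2$-net of the unit sphere with at most $(3/a^2)^k=n^{\mathrm o(1)}$ points. Each of these indices satisfies $|x_i'b_0|\le2a$ or $|x_i|>1/a$. Among all $n$ indices, the proportion with this property is at most $D_n(2a)+ka^2\le Ca^\alpha$. The proportion of sets of size $h$ for which the claim fails is therefore at most
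$$n^{\mathrm o(1)}2^h(Ca^\alpha)^{\eta h/2}=n^{-k\delta\alpha\eta/2+\mathrm o(1)}.$$
Apply (B.4) with $m=h$.

(e) We use a leave-one-out argument, as in Efron's identity for convex hulls [6]. If $j\notin\hat S$, then $\hat\beta$ equals the LTS estimator computed without observation $j$, with the same $h$. That estimator is independent of $y_j$, whose density is at most one. The probability of failure is thus at most
$$\textstyle2s\sum_{j=1}^n\ell_j\le Chq\{(\log h)^{1/2}+q^{-\delta}\}.$$
This vanishes by (B.1) and the choice of $\delta$.

(f) Condition on data that satisfy (a) and (d). Let $Q^\xi$ be the criterion computed from $\xi$. Then $Q^*(J)=h\hat s^2Q^\xi(J)/Q^\xi(\hat S)$ for $J\subset\hat S$. Here $\hat s\le s$, and $Q^\xi(\hat S)\ge h/2$ whp. By (d), $X_J$ has full rank, so $Q^\xi(\hat S)-Q^\xi(J)$ is $\chi_m^2$ with $m=h-|J|$. There are at most $h^m$ such sets $J$, and
$$\mathsf P(\chi_m^2>8m\log h)\le2^{m/2}h^{-2m}.$$
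Sum over $J$ and $m\ge1$. □

### B.3 Proof of Theorem 2.1(a)

Let $\mathcal E$ be the event in Lemma B.1, and write $\hat S(y)$ for the LTS set of a response vector $y$.

1. *Redrawing does not change the selected set on $\mathcal E$.* Suppose that $T=\hat S(y^*)$ differs from $\hat S$, and let $b$ be its least squares estimator for $y^*$. Put $J=T\cap\hat S$ and $O=T\setminus\hat S$. Then
$$Q^*(T)\le Q^*(\hat S)=Q(\hat S)\le r^2 .$$
We obtain a contradiction in each of three cases.

1.1. *When $J$ is empty.* The criterion values of $T$ and $\hat S$ are the same for $y$ and $y^*$. Since the ordering for ties is fixed, $T$ cannot be preferred to $\hat S$.

1.2. *When $0<|J|<\eta h$.* We have $Q(O)\le r^2$, so $O$ is regular by (a). Pythagoras' theorem gives $|X_O(b-\hat\beta_O)|\le r$, whence $|b-\hat\beta_O|\le k^{1/2}n^\kappa r$. For $l\in J$ we get
$$|y_l-x_l'\hat\beta_O|\le|y_l-y_l^*|+|y_l^*-x_l'b|+|x_l||b-\hat\beta_O|\le3r+k^{1/2}n^{2\kappa}r .$$
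This contradicts (c).

1.3. *When $|J|\ge\eta h$.* By (f),
$$\textstyle\sum_{j\in O}(y_j-x_j'b)^2\le Q^*(T)-Q^*(J)\le16|O|s^2\log h .$$
Thus some $j\in O$ has $|y_j-x_j'b|\le4s(\log h)^{1/2}$. Both $b$ and $\hat\beta$ fit $y_J^*$ with residual norm at most $r$, so $|X_J(b-\hat\beta)|\le2r$. By (d), $|b-\hat\beta|\le3s/(a\eta^{1/2})$. Hence $|\hat\varepsilon_j|\le s\ell_j$, which contradicts (e).

2. *Redrawing hardly changes the density on $\mathcal E$.* Let $p(y)=\prod_{i=1}^n\mathsf f(y_i)$. For $i\in\hat S$ we have $|y_i^*-y_i|\le2r$. By (b) and Hölder continuity,
$$p(y^*)/p(y)\ge(1-Cr^\alpha n^{\alpha/2})^h .$$
By (B.1), there is a non-random $\epsilon_n\to0$ so that $p(y)\le(1+\epsilon_n)p(y^*)$.

3. *Change of measure.* For a fixed set $S$, let $y^S$ be obtained from $y$ by redrawing the direction of the residual vector on $S$ uniformly. Thus $y^*=y^{\hat S}$. Polar coordinates in the residual space show that $\int\mathsf E\,H(y^S)dy=\int H(y)dy$ for all measurable $H\ge0$, where the expectation is over the direction. For any Borel set $B\subset\mathbb R^n$, items 1 and 2 give
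$$\begin{aligned}\mathsf P\{(y^*\in B)\cap\mathcal E\}&\le(1+\epsilon_n)\sum_S\int\mathsf E\big[1_{\{y^S\in B,\ \hat S(y^S)=S\}}\,p(y^S)\big]dy\\&=(1+\epsilon_n)\sum_S\int1_{\{y\in B,\ \hat S(y)=S\}}\,p(y)dy=(1+\epsilon_n)\mathsf P(y\in B).\end{aligned}$$
The laws of $y$ and $y^*$ are therefore within $\epsilon_n+\mathsf P(\mathcal E^c)$ in total variation. Applied to $y$, LTS returns $(\hat S,\hat u)$. Applied to $y^*$, it returns $(\hat S,u^*)$ on $\mathcal E$. Hence $d_n\le\epsilon_n+2\mathsf P(\mathcal E^c)\to0$. □

### B.4 Proof of Theorems 2.1(b) and 2.2

Let $P$ be the projection onto the column space of $X_{\hat S}$, and restrict $\xi$ to $\hat S$. Then
$$u^*=\{1+\mathrm{o_P}(1)\}(\xi-P\xi),\qquad|P\xi|=\mathrm{O_P}(1).$$
Hence the empirical distribution and the moments of $u^*$ converge to those of $\Phi_\infty$, and $\max_i(u_i^*)^2/\log h\to2$ in probability.

Every subsequence has a further subsequence along which one of the following holds:

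(I) $h\log h\le(k/2)\log n$;

(II) the conditions of Theorem 2.2(b);

(III) $h/\log n\to\infty$.

In case (I), $c_n\to\infty$ and Theorem 2.2(a) follows from Theorem 2.1(a). In case (II) it follows from Lemma A.3, which also gives Theorem 2.2(b). In case (III), $c_n\to0$ and it follows from Lemma A.4.

Under the condition of Theorem 2.1(b), only (II) and (III) occur. The two lemmas then show that $\max_i\hat u_i^2\le(2-\epsilon)\log h$ whp. The probability of the same event for $u^*$ vanishes, so $d_n\to1$. □

## C Proof of the results on normality tests

**Proof of Corollary 3.1:**

1. *Below the threshold.* By Theorem 2.1(a) we may replace $\hat u$ by $u^*$. Put $z=P\xi$, with sums taken over $\hat S$. The intercept gives $\sum z_i=\sum\xi_i$. For any $g$ with $\mathsf Eg(\xi_1)=0$ and finite variance,
$$\textstyle|\sum g(\xi_i)z_i|\le|Pg(\xi)||P\xi|=\mathrm{O_P}(1).$$
Use this for $g(u)=u^2-1$ and $g(u)=u^3$, together with $\max_i\xi_i^2=\mathrm{O_P}(\log h)$. Up to terms of order $\mathrm{O_P}(\log h)$, the sums of $(\xi_i-z_i)^p$ for $p=2,3,4$ equal
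$$\textstyle\sum\xi_i^2,\qquad\sum(\xi_i^3-3\xi_i),\qquad\sum\xi_i^4 .$$
The Central Limit Theorem and the delta method give the $\chi_2^2$ limit.

2. *Divergence.* Pass to a subsequence along which $c_n$ converges in $[0,\infty]$. If the limit is finite, then Theorem 2.2(a) and (2.1) show that $\hat\mu_4$ has a limit below 3. If it is infinite, then Theorem 2.2(b) applies. By (2.1), $3-\mu_4(c_n)\sim2c_n^3\varphi(c_n)$. Further, $c_n^2/2\le3/2+k\log n/h\le(1/2-\epsilon)\log h$ for some $\epsilon>0$. Hence $3-\mu_4(c_n)\ge h^{-1/2+\epsilon}$, which dominates the error in Theorem 2.2(b). □

**Proof of Corollary 3.2:** The nominal cut-off is $c=\mathrm O(h/n)$. In [2, (4.9), (4.11)], $(\tau_0^c)^2\lambda_{24,c}^{LTS}$ is the variance of
$$(\zeta_1\xi_1^4+\zeta_2\xi_1^2+\zeta_3)1_{(|\xi_1|\le c)},$$
where $\zeta_1,\zeta_2,\zeta_3$ are $\mathrm O(1)$, $\mathrm O(c^2)$ and $\mathrm O(c^4)$, respectively. This variance is $\mathrm O(c^8\tau_0^c)$, so $\omega_c=\mathrm O(1)$. It suffices to show that the numerator in (3.1) diverges.

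Expanding $p_\theta$ at $\theta=0$ gives $\mathsf EU^2=1/3-4\theta/45+\mathrm O(\theta^2)$ and $\mathsf EU^4=1/5-8\theta/105+\mathrm O(\theta^2)$. Therefore
$$\mu_4(c)=9/5+24c^2/175+\mathrm O(c^4).$$

Pass to a subsequence along which $c_n\to c^\dagger\in[0,\infty]$. Suppose $c^\dagger>0$. By Khintchine's representation of unimodal laws, $\Phi_{c^\dagger}$ is a non-degenerate scale mixture of centred uniform laws. Jensen's inequality then gives $\mu_4(c^\dagger)>9/5$, and Theorem 2.2(a) shows that the numerator diverges.

Suppose instead that $c^\dagger=0$. Then $h/\log n\to\infty$, and (A.2) gives $c_n^4\sim15k\log n/h$. By Theorem 2.2(b),
$$h^{1/2}\{\hat\mu_4-\mu_4(c)\}=\{24/175+\mathrm o(1)\}(15k\log n)^{1/2}+\mathrm{O_P}\{(\log h)^{1/2}\},$$
which diverges since $\log h=\mathrm o(\log n)$. □
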